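\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\ou}{\overline{u}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\cl}{\operatorname{cl}}
\begin{document}

\begin{center}
\textbf{CALCULUS OF TANGENT SETS OF ARBITRARY ORDER\\ WITH AND WITHOUT METRIC SUBREGULARITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} Durea and Strugariu obtained first and second order calculus rules for Bouligand and Ursescu tangent sets under metric subregularity. We extend these rules to every order and to H\"older subregularity with any exponent. For subanalytic sets and for Fredholm systems the extended rule is an equality, and for analytic maps it needs no qualification condition. In the latter case we prove that metric subregularity is equivalent to the validity of the classical rule at all orders. For semialgebraic data of degree $\delta$ in dimension $n$, the number of orders needed is $\delta^{\Theta(n^2)}$. For polynomial inequalities it lies between $(\delta-1)\delta^{n-1}$ and $(2\delta-1)^n$. We also give an exact sum rule for derivatives of set-valued maps.}

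\section{Introduction}

Optimality conditions written with tangent sets can be used only if these sets can be computed from the data of the problem. The model case is a set
\[
S=D\cap f^{-1}(E),
\]
where $D,E$ are closed and $f$ is smooth. The classical rule says that the tangents to $S$ are those tangents to $D$ which $f$ carries to tangents to $E$. Under metric regularity it can be found in \cite{AF,Com}. Durea and Strugariu \cite[Theorem 3.1]{DS} proved it at orders one and two, in Banach spaces, under metric subregularity. They deduced from it a sum rule for derivatives of set-valued maps.

Most related results also rest on a Lipschitzian error bound. Second order tangent sets are computed under metric subregularity in \cite{MMS}, and under its directional version in \cite{Pen98} and \cite[Proposition 5]{GYZ}. Higher order tangent sets and their calculus are studied in \cite{Pen17}. The exact rules for graphical derivatives in \cite{Ben,BM} combine subregularity with inner calmness conditions. For degenerate systems, tangent directions have been computed under second order regularity conditions; see \cite{Jel} and its references. In the converse direction, the first order rule is known to characterize Lipschitzian error bounds for differentiable convex inequalities \cite{Li}, but this is false without convexity.

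Our aim is to find what replaces the classical rule when subregularity fails, and to decide how far subregularity is necessary. We obtain three kinds of results.

First, if an error bound holds with H\"older exponent $1/\theta$, then tangents of order $k$ to $S$ are obtained by truncating tangents of order $m\geq\theta k$ to the data. This holds for arbitrary closed sets in Banach spaces, and the case $\theta=1$, $k\leq2$ is the theorem of \cite{DS}. For the systems we call tame, all tangents arise in this way, provided that fractional powers of the parameter are admitted. If moreover $f$ is analytic, no error bound has to be assumed.

Second, for tame analytic systems this calculus determines the exponent of the error bound. In particular, the hypothesis of \cite{DS} is necessary and sufficient for the classical rule to hold at all orders at the single reference point.

Third, for semialgebraic systems finitely many orders suffice, and we determine how their number grows with the degree and the dimension.

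Two of the ideas come from singularity theory. One is that inequalities can be tested on arcs \cite{BRi,LT}. The other is that approximate arcs can be corrected to exact ones with a linear loss of order, which is related to a \L ojasiewicz exponent \cite{Gre,Hic,Tei}. To our knowledge, the exact formulas for constraint systems, the resulting characterization of metric subregularity, and the bounds on the order are new.

Section 2 fixes the notation and gathers the facts from subanalytic geometry that we need. Section 3 contains the main theorem, examples showing the role of its hypotheses, and the sum rule. Section 4 treats semialgebraic systems, and Section 5 records the limits of the results.

\section{Preliminaries and auxiliary results}

Throughout, $X,Y$ are Banach spaces, $D\subset X$ and $E\subset Y$ are closed, $f:X\to Y$ is at least of class $C^1$, and $\ox\in S:=D\cap f^{-1}(E)$. We call these data a \emph{system}. The letters $k,m,p$ denote positive integers, and asymptotic notation in $t$ refers to $t\downarrow0$. We write $a\asymp b$ if each quantity is bounded by a constant multiple of the other. Our statements do not change under equivalent norms, so finite dimensional spaces may be taken Euclidean.

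The \emph{residual} of the system is the locally Lipschitz function
\[
r(x):=d(x,D)+d(f(x),E),
\]
whose zero set is $S$. For $\theta\geq1$ we consider the condition
\[
(H_\theta)\qquad\text{there is }\mu>0\text{ such that }d(x,S)^\theta\leq\mu\,r(x)\text{ for all }x\text{ near }\ox.
\]
It becomes weaker as $\theta$ increases. The hypothesis of \cite[Theorem 3.1]{DS} is the metric subregularity of $(a,b)\mapsto f(a)-b$ with respect to $D\times E$, that is,
\begin{equation}\label{ds}
d\big((a,b),\{(s,f(s))\mid s\in S\}\big)\leq\mu\|f(a)-b\|
\end{equation}
for some $\mu$ and all $(a,b)\in D\times E$ near $(\ox,f(\ox))$.

\begin{pr}\label{equiv}
Condition \eqref{ds} is equivalent to $(H_1)$.
\end{pr}

\begin{proof}
Let $\ell$ be a Lipschitz constant of $f$ near $\ox$. Assume \eqref{ds}. For $x$ near $\ox$ choose $(a,b)\in D\times E$ with $\|x-a\|+\|f(x)-b\|\leq2r(x)$. Then
\[
d(x,S)\leq\|x-a\|+\mu\|f(a)-b\|\leq\big(2+2\mu(\ell+1)\big)r(x).
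\]
Conversely, assume $(H_1)$ and let $(a,b)\in D\times E$ be near $(\ox,f(\ox))$. Since $r(a)\leq\|f(a)-b\|$, some $s\in S$ satisfies $\|a-s\|\leq2\mu\|f(a)-b\|$. Then also $\|b-f(s)\|\leq(1+2\mu\ell)\|f(a)-b\|$.
\end{proof}

\begin{df}
A \emph{$k$-jet} at $x_0$ is a polynomial curve $\gamma(t)=x_0+tx_1+\dots+t^kx_k$. The Bouligand and Ursescu tangent sets of order $k$ to a set $A$ at $x_0$ are the following sets of $k$-jets at $x_0$:
\[
J_B^k(A)=\{\gamma\mid\liminf_{t\downarrow0}t^{-k}d(\gamma(t),A)=0\},\qquad
J_U^k(A)=\{\gamma\mid\lim_{t\downarrow0}t^{-k}d(\gamma(t),A)=0\}.
\]
The base point will be clear from the context.
\end{df}

For $*\in\{B,U\}$, in the notation of \cite{DS}, the relation $\gamma\in J^1_*(A)$ means $x_1\in T_*(A,x_0)$, and $\gamma\in J^2_*(A)$ means $x_2\in T_*^2(A,x_0,x_1)$. The set $A$ is \emph{derivable} at $x_0$ if $J_B^1(A)=J_U^1(A)$. Derivatives of a set-valued map are given by the tangent sets of its graph.

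An \emph{arc} is a curve given on some interval $[0,\varepsilon)$ by a convergent power series. An arc which is $o(t^k)$ along one sequence $t_j\downarrow0$ is $O(t^{k+1})$. If a curve $c$ differs by $o(t^k)$ from a $k$-jet, we denote this jet by $[c]_k$. Let $f$ be of class $C^m$ and let $\eta$ be an arc with $\eta(t)=\ox+O(t^p)$. By Taylor's formula, $[f\circ\eta]_{pm}$ exists and involves only the first $m$ derivatives of $f$ at $\ox$.

\medskip

We use \emph{definable} to mean globally subanalytic. Semialgebraic sets, compact subanalytic sets and restrictions of analytic maps to compact balls are definable. We need the following standard facts \cite{BiM,DM}.
\begin{itemize}
\item[(F1)] First order formulas built from definable sets describe definable sets. A definable set-valued map with nonempty values has a definable selection. A definable subset of $\R$ is a finite union of points and intervals, and a definable function of $t>0$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$.
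\item[(F2)] (Curve selection.) If $W$ is definable, every point of $\cl W$ is the origin of an arc which lies in $W$ for small $t>0$.
\item[(F3)] (\L ojasiewicz inequality.) Let $\rho\geq0$ be continuous and definable on a compact ball, with zero set $Z\neq\emptyset$. Then $d(\cdot,Z)^\theta\leq\mu\rho$ on that ball for some $\theta\geq1$ and $\mu>0$.
\end{itemize}
We also need Puiseux expansions with a uniform denominator.

\begin{lm}\label{puiseux}
For every definable map $\sigma:\R^n\to\R^l$ there is $p$ such that, for every arc $c$, the curve $\sigma(c(t^p))$ is given by a convergent Laurent series for small $t>0$. In particular, if this curve is bounded, it extends to an arc.
\end{lm}

\begin{proof}
By \cite[Corollary 2.15]{DMM}, the components of $\sigma$ are piecewise given by finitely many terms built from constants, coordinates, field operations, restricted analytic functions and roots. Along an arc, one term serves for all small $t>0$, by (F1). Germs of convergent Laurent series in $t^{1/e}$ are stable under field operations and restricted analytic functions, while a $j$th root replaces $e$ by $je$. Take for $p$ the product of the indices of all the roots occurring in the terms.
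\end{proof}

\begin{df}
The system is \emph{tame} in either of the following cases.
\begin{itemize}
\item[(a)] The spaces $X,Y$ are finite dimensional and $D,E$ are subanalytic.
\item[(b)] One has $D=X$, $Y=Y_0\times\R^l$, $E=\{0\}\times E_1$ with $E_1$ subanalytic, and $f=(f_0,f_1)$ with $\nabla f_0(\ox)$ a Fredholm operator.
\end{itemize}
\end{df}

Tameness does not require $f$ to be analytic. The Lyapunov--Schmidt reduction lets us treat both cases together.

\begin{lm}\label{reduction}
Let the system be tame and let $f$ be of class $C^m$ (respectively, analytic). There exist a bounded linear map $\Pi:X\to\R^n$, a compact subanalytic set $K\subset\R^\nu$, and $C^m$ (respectively, analytic) maps $h,g$ from a neighborhood of a closed ball $V$ centered at $0\in\R^n$ into $X$ and $\R^\nu$, with the following properties. One has $h(0)=\ox$ and $\Pi(h(z)-\ox)=z$. Moreover, put
\[
\rho(z):=d(g(z),K),\qquad Z:=\{z\in V\mid\rho(z)=0\}.
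\]
Then, for $x$ near $\ox$ and $z=\Pi(x-\ox)$,
\begin{equation}\label{red}
r(x)\asymp\|x-h(z)\|+\rho(z),\qquad d(x,S)\asymp\|x-h(z)\|+d(z,Z).
\end{equation}
\end{lm}

\begin{proof}
In case (a), let $\Pi$ be the identity, $h(z)=\ox+z$ and $g=(h,f\circ h)$. Let $K$ be the intersection of $D\times E$ with a closed ball centered at $g(0)$.

In case (b), let $\Pi$ and $Q$ be bounded projections onto the kernel and the range of $\nabla f_0(\ox)$, and identify the kernel with $\R^n$. The map $\Theta(x)=(\Pi(x-\ox),Qf_0(x))$ is a local diffeomorphism, as smooth as $f$, into the product of the kernel and the range. Put $h(z)=\Theta^{-1}(z,0)$. Then $\|x-h(z)\|\leq C\|Qf_0(x)\|$. The map $g=f\circ h$ takes values in the finite dimensional space $\ker Q\times\R^l$, which contains $E$. Let $K$ be the intersection of $E$ with a closed ball centered at $g(0)$.

In both cases $\|x-h(z)\|\leq Cr(x)$ and $r(h(z))\asymp\rho(z)$. Since $r$ is Lipschitz, the first relation in \eqref{red} follows. It shows that $h$ maps the points of $Z$ near $0$ into $S$, which gives the upper estimate for $d(x,S)$. The lower estimate holds because $\|x-h(z)\|+d(z,Z)$ is, near $\ox$, a Lipschitz function of $x$ vanishing on $S$.
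\end{proof}

\section{Calculus of tangent sets and derivatives of arbitrary order}

We first introduce the sets that will appear in the calculus. They are built from the tangent sets of $D$ and of $E$, taken separately, and from finitely many derivatives of $f$ at $\ox$.

\begin{df}\label{defL}
Let $m\geq k$ and let $f$ be of class $C^m$. The set $L_U^{k,m,p}$ consists of the $k$-jets $\gamma$ at $\ox$ for which there is a $pm$-jet $\eta$ with
\begin{equation}\label{lift}
\eta(t)=\gamma(t^p)+o(t^{pk}),\qquad\eta\in J_U^{pm}(D),\qquad[f\circ\eta]_{pm}\in J_U^{pm}(E).
\end{equation}
The set $L_B^{k,m,p}$ is defined in the same way, except that either one of the two Ursescu sets, but not both, may be replaced by the Bouligand set.
\end{df}

If $m=k$, then necessarily $\eta(t)=\gamma(t^p)$. The sets then do not depend on $p$, and we denote them by $L_*^k$. The \emph{classical rule of order $k$} is
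\[
(R_k)\qquad J_U^k(S)=L_U^k=\{\gamma\in J_U^k(D)\mid[f\circ\gamma]_k\in J_U^k(E)\}.
\]

\begin{rmk}\label{obs}
The last two conditions in \eqref{lift} say exactly that $r(\eta(t))=o(t^{pm})$. If one of them holds only in the Bouligand sense, this estimate still holds along a sequence. Since $r$ is Lipschitz, there are two immediate consequences.

First, $J_U^k(S)\subset L_U^k$ is always true. Second, suppose that an arc $x(t)$ starting at $\ox$ satisfies
\[
r(x(t))=o(t^m),\qquad d(x(t),S)\geq ct^k,
\]
where $m\geq k$ and $c>0$. Taking $\eta(t)=[x]_m(t^p)$, we see that $[x]_k\in L_U^{k,m,p}\setminus J_B^k(S)$ for every $p$.
\end{rmk}

The following is our main result.

\begin{thm}\label{main}
Let $X,Y$ be Banach spaces, let $D,E$ be closed, and let $\ox\in S=D\cap f^{-1}(E)$.

(i) Suppose that $(H_\theta)$ holds, $m\geq\theta k$, and $f$ is of class $C^m$. Then, for every $p$,
\[
L_B^{k,m,p}\subset J_B^k(S),\qquad L_U^{k,m,p}\subset J_U^k(S).
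\]

(ii) If in addition the system is tame, then there is $p$ such that
\begin{equation}\label{exact}
J_B^k(S)=J_U^k(S)=L_B^{k,m,p}=L_U^{k,m,p}.
\end{equation}

(iii) Let the system be tame and $f$ analytic. Then, without any qualification condition, there are $\theta\geq1$ and $p$ such that \eqref{exact} holds for all $k$ and all $m\geq\theta k$.

(iv) In the setting of (iii), a rational number $\theta\geq1$ has the property stated there, for some $p$, if and only if $(H_\theta)$ holds. Moreover, the metric subregularity condition \eqref{ds} holds if and only if $(R_k)$ holds for every $k$.
\end{thm}

\begin{proof}
(i) This step follows the argument of \cite{DS}. Let $\gamma$ and $\eta$ be as in Definition \ref{defL}. Since $pm/\theta\geq pk$, for small $t$ we have
\[
\frac{d(\gamma(t^p),S)}{t^{pk}}\leq\frac{d(\eta(t),S)}{t^{pk}}+o(1)\leq\Big(\frac{\mu\,r(\eta(t))}{t^{pm}}\Big)^{1/\theta}+o(1).
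\]
By Remark \ref{obs}, the right-hand side tends to zero in the Ursescu case, and does so along a sequence in the Bouligand case.

(ii) In view of (i), it suffices to find $p$ with $J_B^k(S)\subset L_U^{k,m,p}$. We use the notation of Lemma \ref{reduction}. The set $Z$ need not be definable, so we work with the Taylor polynomial $g_m$ of $g$ of degree $m$ at $0$. For a $k$-jet $\zeta$ at $0\in\R^n$, a number $t>0$ and $z\in\R^n$, put
\[
\Psi(\zeta,t,z)=t^{-k}\|z-\zeta(t)\|+t^{-m}d(g_m(z),K).
\]
Identify $\zeta$ with its coefficients. Then $\Psi$ is definable, and it is continuous and coercive in $z$. Choose a definable minimizer $\sigma(\zeta,t)$, extended by $0$ for $t\leq0$, and let $p$ be given by Lemma \ref{puiseux} for $\sigma$.

Take $\gamma\in J_B^k(S)$, with $t_j\downarrow0$ and $x_j\in S$ such that $x_j=\gamma(t_j)+o(t_j^k)$. Put $\zeta=\Pi(\gamma-\ox)$ and $z_j=\Pi(x_j-\ox)$. By \eqref{red}, $x_j=h(z_j)$ and $g(z_j)\in K$ for large $j$. Since $z_j=O(t_j)$, Taylor's formula gives $d(g_m(z_j),K)=o(t_j^m)$. Therefore $\Psi(\zeta,t_j,z_j)\to0$.

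The nonnegative definable function $t\mapsto\min_z\Psi(\zeta,t,z)$ has a limit at $0$, which must then be zero. Hence $z(t):=\sigma(\zeta,t^p)$ satisfies $z(t)=\zeta(t^p)+o(t^{pk})$ and $d(g_m(z(t)),K)=o(t^{pm})$. In particular $z(t)=O(t^p)$, so $z$ is an arc. Using Taylor's formula again, we obtain
\begin{equation}\label{goodarc}
z(t)=\zeta(t^p)+o(t^{pk}),\qquad\rho(z(t))=o(t^{pm}).
\end{equation}

Let $\eta=[h\circ z]_{pm}$. By \eqref{red} and \eqref{goodarc}, $r(\eta(t))=o(t^{pm})$. For $s_j=t_j^{1/p}$ we have $z(s_j)=z_j+o(t_j^k)$, and so
\[
\eta(s_j)=h(z_j)+o(t_j^k)=\gamma(s_j^p)+o(s_j^{pk}).
\]
Since $\eta(t)-\gamma(t^p)$ is a polynomial, it is $o(t^{pk})$. Thus \eqref{lift} holds.

(iii) The function $\rho$ is now definable on $V$. By (F3) and \eqref{red}, condition $(H_\theta)$ holds for some $\theta$. Fix any such $\theta$. It remains to choose $p$ independently of $k$ and $m$.

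Let $\pi:\R^n\to Z$ be a definable selection of nearest points, and let $p$ be given by Lemma \ref{puiseux} for $\pi$. For $\gamma\in J_B^k(S)$ define $\zeta,t_j,z_j$ as above, and put $z(t)=\pi(\zeta(t^p))$. This is an arc in $Z$. The arc $z(t)-\zeta(t^p)$ is $o(t^{pk})$ along $t=t_j^{1/p}$, because $z_j\in Z$. Hence \eqref{goodarc} holds for every $m$, and the last paragraph of the proof of (ii) applies.

(iv) The proof of (iii) shows that $(H_\theta)$ is sufficient. Suppose that $(H_\theta)$ fails. By \eqref{red}, no inequality $d(\cdot,Z)^\theta\leq\mu\rho$ holds near $0$. So the origin lies in the closure of
\[
W=\{(z,\varepsilon)\in V\times(0,1)\mid\rho(z)<\varepsilon\,d(z,Z)^\theta\}.
\]
This set is definable because $\theta$ is rational. By (F2) there is an arc $(z(t),\varepsilon(t))$ from the origin into $W$. The function $d(z(t),Z)$ is positive and tends to zero. By Lemma \ref{puiseux}, after replacing $t$ by a suitable power, we have $d(z(t),Z)\asymp t^k$, where $k$ and $m:=\theta k$ are both integers. Then $\rho(z(t))=o(t^m)$.

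By \eqref{red}, the arc $x=h\circ z$ satisfies $r(x(t))=o(t^m)$ and $d(x(t),S)\asymp t^k$. Remark \ref{obs} shows that \eqref{exact} fails for these $k,m$ and every $p$.

If $\theta=1$, then $m=k$ and the same jet violates $(R_k)$. Conversely, $(H_1)$ implies every $(R_k)$, by (i) and Remark \ref{obs}. Proposition \ref{equiv} completes the proof.
\end{proof}

\begin{rmk}
The coefficients of $t$ and $t^2$ in $[f\circ\gamma]_2$ are $\nabla f(\ox)x_1$ and $\nabla f(\ox)x_2+\frac12\nabla^2f(\ox)(x_1,x_1)$. Hence (i) with $\theta=1$ and $k=m\in\{1,2\}$, together with Remark \ref{obs}, gives all six relations of \cite[Theorem 3.1]{DS}. The proof of (i) uses the error bound only along $\eta$. When $x_1\neq0$, it is therefore enough to assume it in a conic neighborhood of the direction $x_1$, as is done for $\theta=1$ in \cite{GYZ,Pen98}.
\end{rmk}

\begin{examp}
In $\R^3$ take $D=\{x_3\geq x_1^2\}$, $E=\{x_3\leq x_2^2\}$, $f$ the identity and $\ox=0$. The classical first order rule predicts the plane $u_3=0$. For $u$ in this plane, the jet $tu+t^2w$ is tangent of order two to both sets if and only if $u_1^2\leq w_3\leq u_2^2$. Thus $L_U^{1,2,1}$ gives the true tangent cone $\{u_3=0,\ |u_1|\leq|u_2|\}$.

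The integer $p$ cannot be omitted. For the equation $x_2^2-x_1^3=0$ in $\R^2$, the tangent jet $(t,0)$ belongs to no $L_U^{1,m,1}$ with $m\geq3$. It is recovered with $p=2$ and $\eta(t)=(t^2,t^3)$.
\end{examp}

\begin{examp}\label{limits}
Both hypotheses of (iv) are needed. The tame $C^\infty$ system
\[
x_1\geq0,\qquad0\leq x_2\leq e^{-1/x_1^2},\qquad x_1x_2\leq0
\]
has $S=\R_+\times\{0\}$. It satisfies every $(R_k)$ at $0$, because the exponential is flat. Yet $(H_1)$ fails along $(t,e^{-1/t^2})$.

Next, let $D=X$ and $E=\{0\}$, and let $f$ be an injective bounded linear operator with nonclosed range. Every $(R_k)$ holds, since both sides contain only the zero jet. Again $(H_1)$ fails.
\end{examp}

Subregularity is necessary for all the rules $(R_k)$ together. Each single rule, however, survives a definite loss in the exponent.

\begin{pr}\label{threshold}
Let $D,E$ be subanalytic subsets of finite dimensional spaces. There is $p$, depending only on the germs of these sets at the base points, with the following property. If $f$ is of class $C^{k+1}$ and $(H_\theta)$ holds with
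\[
\theta<1+\frac1{pk},
\]
then $(R_k)$ holds. One can take $p=1$ if each of $D,E$ is a finite union of polyhedra or a cone of positive semidefinite matrices. For polyhedral sets the bound $1+1/k$ is sharp.
\end{pr}

\begin{proof}
Intersect $D,E$ with closed balls around the base points, and apply Lemma \ref{puiseux} to $(x,y)\mapsto d(x,D)+d(y,E)$. For $\gamma\in L_U^k$, the function
\[
e(t)=d(\gamma(t),D)+d([f\circ\gamma]_k(t),E)
\]
is a power series in $t^{1/p}$ and is $o(t^k)$. Hence it is $O(t^{k+1/p})$. Since $f\circ\gamma-[f\circ\gamma]_k=O(t^{k+1})$, the same bound holds for $r(\gamma(t))$. Now $(H_\theta)$ gives $d(\gamma(t),S)=o(t^k)$.

By Hoffman's error bound, the distance to a polyhedron is comparable to a sum of positive parts of affine functions. The distance to the semidefinite cone is comparable to the negative part of the least eigenvalue, and the eigenvalues along an arc of symmetric matrices are arcs by Rellich's theorem. In these cases $e(t)$ is therefore zero or comparable to an integer power of $t$, so $p=1$ works.

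For sharpness take $D=\R^2$, $E=\R^4_-$ and the inequalities
\[
x_1\geq0,\qquad0\leq x_2\leq x_1^k,\qquad x_1x_2\leq0.
\]
Here $S=\R_+\times\{0\}$, and the jet $(t,t^k)$ violates $(R_k)$. For $x\geq0$, either $x_2-x_1^k\geq x_2/2$ or $x_1x_2\geq2^{-1/k}x_2^{1+1/k}$. This proves the inequality in $(H_{1+1/k})$ for small $x\geq0$. It extends to all small $x$ because $r$ is Lipschitz and $d(x,\R^2_+)\leq r(x)$.
\end{proof}

Thus, for smooth nonlinear, disjunctive and semidefinite constraints, the first order rule needs only a H\"older exponent $1/\theta>1/2$, and the second order rule needs only $1/\theta>2/3$.

A weaker form of the converse in Theorem \ref{main} holds without tameness or analyticity.

\begin{pr}\label{baire}
Let $\dim X<\infty$. Suppose that, at every $x\in S$, the set $D$ is derivable at $x$, the set $E$ is derivable at $f(x)$, and $(R_1)$ holds. Then $(H_1)$ holds at all points of a dense relatively open subset of $S$.
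\end{pr}

\begin{proof}
Let $S_j$ be the set of $x\in S$ for which no $y$ satisfies
\[
\|y-x\|<1/j,\qquad r(y)<\|y-x\|/j,\qquad d(y,S)>\|y-x\|/2.
\]
Each $S_j$ is closed. Suppose that $x\in S$ lies in no $S_j$, and take corresponding points $y_j$. A cluster point $u$ of $(y_j-x)/\|y_j-x\|$ satisfies $u\in T_B(D,x)$ and $\nabla f(x)u\in T_B(E,f(x))$, but $u\notin T_U(S,x)$. This contradicts the hypotheses. So $S=\bigcup_jS_j$, and by Baire's theorem the union of the relative interiors of the $S_j$ is dense in $S$.

Let $x$ be in the relative interior of $S_j$, and let $y\notin S$ be close to $x$. A point $s\in S$ nearest to $y$ lies in $S_j$ and satisfies $\|y-s\|=d(y,S)<1/j$. Hence $r(y)\geq d(y,S)/j$.
\end{proof}

We turn to the sum rule. Let $F_1,F_2:X\rightrightarrows Y$ have closed graphs, let now $f:X\to X$ be of class $C^m$, and put $F=F_1+F_2\circ f$. For $u=(x,y_1,y_2)$ define
\[
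\varphi(u)=(x,y_1+y_2),\qquad\widetilde r(u)=d((x,y_1),\Gr F_1)+d((f(x),y_2),\Gr F_2).
\]
Let $\Sigma$ be the zero set of $\widetilde r$. As in \cite{DS}, we use the representation $\Gr F=\varphi(\Sigma)$.

For $m\geq k$, we say that a $k$-jet $\gamma$ in $X\times Y$ has an \emph{$(m,p)$-splitting} at $\ou\in\Sigma$ if there is a $pm$-jet $\eta=(\alpha,\beta_1,\beta_2)$ at $\ou$ such that
\begin{gather*}
(\alpha,\beta_1+\beta_2)(t)=\gamma(t^p)+o(t^{pk}),\\
(\alpha,\beta_1)\in J_B^{pm}(\Gr F_1),\qquad([f\circ\alpha]_{pm},\beta_2)\in J_B^{pm}(\Gr F_2),
\end{gather*}
and at least one of the last two relations holds in the Ursescu sense.

\begin{thm}\label{sum}
Let $(\ox,\oy)\in\Gr F$.

(i) Let $\ou\in\Sigma$ and $\varphi(\ou)=(\ox,\oy)$. Suppose that $d(\cdot,\Sigma)^\theta\leq\mu\widetilde r$ near $\ou$, where $\theta\geq1$, and let $m\geq\theta k$. Then every $k$-jet with an $(m,p)$-splitting at $\ou$ belongs to $J_B^k(\Gr F)$.

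(ii) Let $X,Y$ be finite dimensional, the graphs of $F_1,F_2$ subanalytic, and $f$ analytic. Put $\Sigma_R=\{u\in\Sigma\mid\|u\|\leq R\}$, and suppose that $\varphi(\Sigma_R)$ is a neighborhood of $(\ox,\oy)$ in $\Gr F$. (This holds for large $R$ if $F_1$ is locally bounded at $\ox$.) Then there are $\theta$ and $p$ such that, for all $k$, all $m\geq\theta k$ and every $k$-jet $\gamma$ at $(\ox,\oy)$,
\[
\gamma\in J_B^k(\Gr F)\iff\gamma\in J_U^k(\Gr F)\iff\gamma\text{ has an $(m,p)$-splitting at a point of }\Sigma_R.
\]
\end{thm}

\begin{proof}
(i) Along some sequence $t\downarrow0$ we have $\widetilde r(\eta(t))=o(t^{pm})$, and hence $d(\eta(t),\Sigma)=o(t^{pk})$. Applying the bounded linear map $\varphi$ gives $d(\gamma(t^p),\Gr F)=o(t^{pk})$ along that sequence.

(ii) The function $\widetilde r$ is definable on the closed ball of radius $R+1$. By (F3), the hypothesis of (i) holds at all points of $\Sigma_R$ with the same $\theta$. So the third statement implies the first.

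Let $\sigma(v)$ be a definable minimizer of $\|\varphi(u)-v\|$ over $u\in\Sigma_R$, and take $p$ from Lemma \ref{puiseux}. If $\gamma\in J_B^k(\Gr F)$, then $u(t)=\sigma(\gamma(t^p))$ extends to an arc in $\Sigma_R$. For small $t$,
\[
\|\varphi(u(t))-\gamma(t^p)\|=d(\gamma(t^p),\Gr F).
\]
The arc $\varphi(u(t))-\gamma(t^p)$ is thus $o(t^{pk})$ along a sequence, and therefore as $t\downarrow0$. It follows that $\gamma\in J_U^k(\Gr F)$ and that $[u]_{pm}$ is a splitting. The second statement trivially implies the first.
\end{proof}

The subregularity hypothesis in the sum rule of \cite{DS} implies the hypothesis of (i) with $\theta=1$. To see this, apply Proposition \ref{equiv} and evaluate the residual at $(x,y_1,f(x),y_2)$. That rule corresponds to $p=1$ and $k=m\leq2$, and it assumes $f$ linear at order two. Part (ii) is an equality, and it assumes no subregularity, proto-differentiability or inner calmness.

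\begin{examp}
On $\R$ let $F_1(x)=\{\sqrt[3]{x}\}$ and $F_2(x)=\{x-\sqrt[3]{x}\}$, and let $f$ be the identity. Both graphs have a vertical tangent line at the origin, while $F(x)=\{x\}$. So both inclusions of the classical sum rule fail. Theorem \ref{sum} (ii) applies, and the tangent jet $(t,t)$ has the splitting $(t^3,t,t^3-t)$ with $p=3$.
\end{examp}

\section{Calculus of bounded order for semialgebraic systems}

We now ask how many of the rules $(R_k)$ are needed to force metric subregularity. Fix an integer $\delta\geq2$ and consider two classes of systems.
\begin{itemize}
\item \emph{Semialgebraic systems.} The spaces $X,Y$ have dimension at most $n$, the map $f$ is polynomial of degree at most $\delta$, and the closed sets $D,E$ are Boolean combinations of polynomial inequalities of degree at most $\delta$.
\item \emph{Inequality systems.} Here $D=\R^n$, $E=\R_-^l$, and $f=(g_1,\dots,g_l)$ is polynomial of degree at most $\delta$. Equations are written as pairs of inequalities.
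\end{itemize}
The number of polynomials is unrestricted in both classes. Let $N(n,\delta)$ be the least $N$ such that $(R_1),\dots,(R_N)$ at $\ox$ imply $(H_1)$ for every system of the first class. Define $N_0(n,\delta)$ in the same way for the second class.

\begin{thm}\label{order}
There is an absolute constant $C$ such that
\begin{align}
(\delta-1)\delta^{n-1}&\leq N_0(n,\delta)<(2\delta-1)^n&&(n\geq2),\label{b0}\\
\delta^{\lfloor(n-3)/2\rfloor^2}&\leq N(n,\delta)\leq\delta^{Cn^2}&&(n\geq5).\label{b1}
\end{align}
\end{thm}

The upper bounds use two known results.
\begin{itemize}
\item[(F4)] (Bihomogeneous B\'ezout theorem \cite{MS}.) Let $n+j$ polynomials on $\mathbb C^n\times\mathbb C^j$ have degrees at most $a_i$ in the first group of variables and at most $b_i$ in the second. The number of their isolated common zeros is at most the coefficient of $u^nv^j$ in $\prod_i(a_iu+b_iv)$.
\item[(F5)] (Quantifier elimination \cite[Theorem 14.16]{BPR}.) A formula with one block of at most $n$ quantified variables and polynomials of degree at most $\Delta\geq2$ is equivalent to a quantifier-free formula with polynomials of degree at most $\Delta^{O(n)}$. The bound does not depend on the number of polynomials.
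\end{itemize}
We also need a quantitative curve selection lemma for open sets. Its proof adapts Koll\'ar's method \cite{Kol} of counting critical points of a generic linear form. A version for arbitrary semialgebraic sets, with larger bounds, is given in \cite{BR}.

\begin{lm}\label{curve}
Let $P_1,\dots,P_l$ be polynomials of degree at most $\delta$ on $\R^n$, and suppose that $0$ lies in the closure of $W=\{P_1>0,\dots,P_l>0\}$. Then there are an arc $\eta$ with $\eta(0)=0$, a number $c>0$ and an integer $e\leq(2\delta-1)^n$ such that $P_i(\eta(t))\geq ct^e$ for all $i$ and all small $t>0$.
\end{lm}

\begin{proof}
Since $W$ is open, $0$ lies in the closure of its intersection with some open orthant. Changing signs of coordinates and enlarging the list, we may assume that the coordinate functions are among the $P_i$.

For a nonempty index set $I$, put $P_I=(P_i)_{i\in I}$ and define a map of $\R^n\times\R^I$ into itself by
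\[
\Phi_I(x,\lambda)=\Big(\sum_{i\in I}\lambda_i\nabla P_i(x),\ P_I(x)\Big).
\]
Call $(a,b)\in\R^n\times\R^l$ \emph{good} if, for every $I$, the point $b_I$ is a regular value of $P_I$ and $(a,b_I)$ is a regular value of $\Phi_I$. By Sard's theorem, the other pairs form a semialgebraic null set. They therefore lie in the zero set of a nonzero polynomial $Q$. Choose $a,b$ with positive entries and $Q(a,b)\neq0$. The polynomial $s\mapsto Q(a,sb)$ is nonzero, so $(a,sb)$ is good for all small $s>0$.

The closed sets $W_s=\{x\mid P_i(x)\geq sb_i\text{ for all }i\}$ lie in the positive orthant and increase to $W$ as $s\downarrow0$. Hence, for small $s$, the function $\langle a,\cdot\rangle$ attains its minimum on $W_s$ at a point $x(s)$, and $x(s)\to0$. Choose $x(s)$ semialgebraically. The set $I$ of active constraints is then constant for small $s$, and it is nonempty because $a\neq0$. The active gradients are linearly independent. Thus $j:=|I|\leq n$, and there is a unique multiplier $\lambda(s)$ with
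\[
\Phi_I(x(s),\lambda(s))=(a,sb_I).
\]

The curve $(x(s),\lambda(s))$ is semialgebraic. Let $e$ be the least positive integer for which $\omega(t)=(x(t^e),\lambda(t^e))$ is a convergent Laurent series. The identity
\[
\Phi_I(\omega(t))=(a,t^eb_I)
\]
extends to small complex $t\neq0$. By goodness, the Laurent series $\det\nabla\Phi_I(\omega(t))$ is not identically zero, so it does not vanish for small complex $t\neq0$.

By minimality of $e$, the $e$ series $\omega(\xi t)$ with $\xi^e=1$ are pairwise distinct. For small $t>0$ their values are therefore $e$ distinct isolated complex solutions of $\Phi_I=(a,t^eb_I)$. This system has $j$ equations of bidegree at most $(\delta,0)$ and $n$ equations of bidegree at most $(\delta-1,1)$. By (F4),
\[
e\leq\binom nj\delta^j(\delta-1)^{n-j}\leq(2\delta-1)^n.
\]
The arc $\eta(t)=x(t^e)$ satisfies $P_i(\eta(t))\geq b_it^e$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{order}]
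We take $\ox=0$ throughout.

\emph{Upper bound in \eqref{b0}.} We have $r\asymp\psi:=\max\{0,g_1,\dots,g_l\}$. Suppose that $(H_1)$ fails, and choose $x_j\to0$ with $j\psi(x_j)<d(x_j,S)$. We begin with the usual variational argument for error bounds (compare \cite{LMY}). Let $z_j$ minimize $\psi+(2/j)\|\cdot-x_j\|$ on $\R^n$. Then $\|z_j-x_j\|<d(x_j,S)/2$, so $z_j\to0$ and $\psi(z_j)>0$. The optimality condition gives convex weights $\lambda^j$, supported on $I_j=\{i\mid g_i(z_j)=\psi(z_j)\}$, such that
\[
\Big\|\sum_i\lambda_i^j\nabla g_i(z_j)\Big\|\leq2/j.
\]
Pass to a subsequence on which $I_j$ is constant and $\lambda^j\to\lambda$. The polynomial $G=\sum_i\lambda_ig_i$ satisfies
\[
G(z_j)=\psi(z_j)>0,\qquad G(0)=0,\qquad\nabla G(0)=0,\qquad G\leq0\text{ on }S.
\]

The points $z_j$ lie in $\{G>0,\ 2G-g_i>0\text{ for all }i\}$. Lemma \ref{curve} gives an arc $\eta$ from $0$ into this set with $G(\eta(t))\asymp t^{e}$, where $2\leq e\leq(2\delta-1)^n$. Along it $\psi\leq2G$, so $r(\eta(t))=O(t^e)$.

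Let $s(t)\in S$ be nearest to $\eta(t)$. Both points are $O(t)$, so $\nabla G=O(t)$ on the segment joining them. Consequently
\[
G(\eta(t))\leq G(\eta(t))-G(s(t))\leq O(t)\,d(\eta(t),S),
\]
and $d(\eta(t),S)\geq ct^{e-1}$ for some $c>0$. By Remark \ref{obs}, $(R_{e-1})$ fails.

\emph{Lower bound in \eqref{b0}.} Put $v_i=x_{i+1}-x_i^\delta$ for $1\leq i\leq n-2$, and $y=x_n-x_{n-1}^{\delta-1}$. Such chains of powers are standard in examples for \L ojasiewicz exponents \cite{Kol}. The functions $(x_1,v,y)$ form a polynomial coordinate system with polynomial inverse. Consider the system of degree $\delta$
\[
v=0,\qquad x_1\geq0,\qquad0\leq y\leq x_n^\delta,\qquad x_1y\leq0.
\]
Put $b=(\delta-1)\delta^{n-2}$. Near $0$ we have $x_n=y+x_1^b+O(\|v\|)$ and $S=\{x_1\geq0,\ v=0,\ y=0\}$.

Let $k<b\delta$ and $\gamma\in L_U^k$. Along $\gamma$, both $v$ and the negative part of $x_1$ are $o(t^k)$, and
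\[
|y|\leq|x_n|^\delta+o(t^k)\leq O(|y|^\delta+t^{b\delta})+o(t^k).
\]
Hence $y=o(t^k)$ and $\gamma\in J_U^k(S)$. So $(R_k)$ holds for all $k<b\delta$. On the curve $x_1=t$, $v=0$, $y=t^{b\delta}$, however, $r=O(t^{b\delta+1})$ and $d(\cdot,S)\asymp t^{b\delta}$. Thus $(H_1)$ fails.

\emph{Upper bound in \eqref{b1}.} Let $W$ be the open set of triples $(x,s,\varepsilon)$ with
\[
s>0,\quad\varepsilon>0,\quad d(x,D)<\varepsilon s,\quad d(f(x),E)<\varepsilon s,\quad d(x,S)>s.
\]
If $(H_1)$ fails, choose $x_j\to0$ with $jr(x_j)<d(x_j,S)$. The triples $(x_j,d(x_j,S)/2,2/j)$ show that $0\in\cl W$.

Each of the three distance conditions can be written with one block of at most $n$ quantified variables and polynomials of degree at most $\delta^2$. By (F5), $W$ is described by nonzero polynomials of degree at most $\Delta=\delta^{O(n)}$. Removing their zero sets leaves a dense subset of $W$, which is a finite union of sets defined by strict sign conditions. One of these has $0$ in its closure.

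Apply Lemma \ref{curve} to this set, with the polynomial $s$ added to the list. We obtain an arc $(x(t),s(t),\varepsilon(t))$ from $0$ into $W$ with $s(t)\asymp t^k$, where
\[
1\leq k\leq(2\Delta-1)^{n+2}\leq\delta^{Cn^2}.
\]
Then $r(x(t))=o(t^k)$ and $d(x(t),S)\geq ct^k$. By Remark \ref{obs}, $(R_k)$ fails.

\emph{Lower bound in \eqref{b1}.} Put $q=\lfloor(n-3)/2\rfloor$ and $\kappa=\delta^q$. The idea is to encode $q$ inequalities of degree $\kappa$ with a single block of very small auxiliary variables. The coordinates are $z=(z_0,\dots,z_q)$, $w=(w_0,\dots,w_q)$ and $y\in\R$, so the dimension is $2q+3\leq n$. With $\Omega=[0,1]^{q+1}$, let
\[
A=\{(z,0,0)\mid z\in\Omega\},\qquad A'=\{(z,0,z_q^2)\mid z\in\Omega\}.
\]
For $0\leq j<q$, let $M_j$ be the set of $(z,w,y)$ satisfying
\begin{gather*}
z\in\Omega,\qquad y=z_q^2,\qquad0\leq w_i\leq y\quad(0\leq i\leq q),\\
w_0=yz_j,\qquad y^{\delta-1}w_{i+1}=w_i^\delta\quad(0\leq i<q),\qquad w_q\leq yz_{j+1}.
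\end{gather*}
If $z_q>0$, the equations give $w_i=yz_j^{\delta^i}$. Hence, for $z\in\Omega$ with $z_q>0$,
\begin{equation}\label{over}
M_j\text{ contains a point over }z\iff z_{j+1}\geq z_j^\kappa,
\end{equation}
and this point is within $O(z_q^2)$ of $(z,0,0)$.

Let $M=\bigcup_jM_j$, $D=A\cup M$ and $E=A'\cup M$, and let $f$ be the identity. These data have degree at most $\delta$, and
\[
S=M\cup\{(z,0,0)\mid z\in\Omega,\ z_q=0\}.
\]

We first show that $(R_k)$ holds for $k<\kappa^q=\delta^{q^2}$. By (F1), the tangent set of a finite union of semialgebraic sets is the union of their tangent sets. So a jet $\gamma\in L_U^k$ belongs to $J_U^k(M)$, in which case we are done, or to $J_U^k(A)\cap J_U^k(A')$. In the second case $\gamma(t)=(z(t),0,0)$, with $z(t)\in\Omega$ for small $t$ and $z_q(t)^2=o(t^k)$.

If $z_q\equiv0$, then $\gamma(t)\in S$ for small $t$. Otherwise $z_q(t)\geq ct^k$, since $z_q$ is a nonzero polynomial of degree at most $k$. For each small $t$, some $j$ then satisfies $z_{j+1}(t)\geq z_j(t)^\kappa$. Indeed, the contrary would give $z_q(t)\leq z_0(t)^{\kappa^q}=O(t^{\kappa^q})$. By \eqref{over}, $d(\gamma(t),M)=O(z_q(t)^2)=o(t^k)$, which proves $(R_k)$.

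It remains to show that $(H_1)$ fails. Take $z_j=t^{(\kappa+1)^j}$ with $0<t<2^{-\kappa-1}$, and $x=(z,0,0)$. Then $r(x)\leq z_q^2$. If $\|z'-z\|\leq z_q/2$, then $z_j/2\leq z_j'\leq2z_j$ for all $j$. So $z_q'>0$ and
\[
z_{j+1}'\leq2z_j^{\kappa+1}<(z_j/2)^\kappa\leq(z_j')^\kappa\qquad(0\leq j<q).
\]
By \eqref{over}, no point of $S$ lies over $z'$. Therefore $d(x,S)\geq z_q/2$, and $r(x)/d(x,S)\to0$ as $t\downarrow0$.
\end{proof}

\begin{rmk}
The last system satisfies $(H_2)$. Since $r$ is Lipschitz, it suffices to check this for $x\in D$, and hence for $x\in A$. There $d(x,A')\geq cz_q^2\geq c\,d(x,S)^2$ and $d(x,M)\geq d(x,S)$. So the first order at which the classical rule fails cannot be bounded in terms of the H\"older exponent alone.
\end{rmk}

\section{Concluding remarks}

For tame analytic systems, an exact calculus of tangent sets is always available. The exponent of the error bound measures how many orders of the data are used for each order of the result. Metric subregularity is precisely the case in which no order is lost.

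The inclusions in Theorems \ref{main} and \ref{sum} hold for arbitrary closed sets in Banach spaces. The equalities were proved under tameness assumptions, and Example \ref{limits} shows that the pointwise converse can fail without tameness or without analyticity. Theorem \ref{order} gives the exact growth of $N_0(n,\delta)$ in $\delta$ for fixed $n$, and the order of magnitude of $\log N(n,\delta)$. We have not determined the best constants in either estimate.

\end{document}
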